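# A Short Proof of the Complexity Bound for Accelerated Coordinate Descent in Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo, Ho and Jordan (2020) state that their *accelerated primal-dual randomized coordinate descent* (APDRCD) algorithm finds a transportation plan between two distributions on $n$ atoms, with expected cost within $\varepsilon$ of optimal, in $\widetilde{\mathcal O}(n^{5/2}/\varepsilon)$ operations. We give a short, self-contained proof of this bound. It uses no optimal dual solution, no strong duality and no perturbation of the marginals. The statement needs a correction: we show that the algorithm as printed can take $\Omega(n^3)$ operations for constant $\varepsilon$. We therefore clip the entries of the primal iterates, average only one iterate in every $n$, and fix the number of iterations in advance. The update formulas, step sizes and regularization parameter are unchanged. For this version, the accuracy guarantee and the operation count hold for all costs and marginals.

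## 1 Introduction

Optimal transport (OT) compares two probability distributions through the cheapest coupling between them. For distributions on $n$ atoms this is a linear program in $n^2$ variables, and much work has gone into solving it to additive accuracy $\varepsilon$.

A common approach adds an entropy term (Cuturi, 2013), solves the regularized problem approximately, and rounds the result to a feasible plan (Altschuler et al., 2017). This takes $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ operations with the Sinkhorn algorithm and $\widetilde{\mathcal O}(n^{5/2}/\varepsilon)$ with accelerated gradient methods (Dvurechensky et al., 2018; Lin et al., 2019). Other techniques reach $\widetilde{\mathcal O}(n^2/\varepsilon)$ (Blanchet et al., 2018; Quanrud, 2019; Jambulapati et al., 2019).

Guo, Ho and Jordan (2020), cited below as GHJ, proposed the coordinate method APDRCD. Their main result, Theorem 3.4, assigns it the complexity $\widetilde{\mathcal O}(n^{5/2}/\varepsilon)$. Their argument compares the iterates with an arbitrary dual vector and then optimizes that vector over a ball containing a dual optimum. The radius comes from a lemma of Lin et al. (2019), and controlling it requires moving the marginals away from zero. The other closely related analyses we know also rest on a dual optimum and a bound on its size or distance (Li and Lin, 2020; Luo et al., 2023; Podlipnova et al., 2026).

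The argument of GHJ also has three gaps.

- Their dual function is a sum of exponentials, so it is not globally smooth, contrary to their Lemma 2.1.
- Their Appendix A.2 replaces the norm of the expected residual by the expected norm, against the direction of Jensen's inequality.
- Each iteration is charged $\mathcal O(n)$ operations, although it forms an $n\times n$ matrix.

**Our contributions.**

1. We give a shorter route to the bound. One telescoping sum shows that the regularized objective plus a quadratic penalty on the marginals is at most the optimal cost, in a weighted expectation. The penalty then pays for the rounding. The comparison vector, the ball, the dual optimum and the perturbation all disappear, and no lemma from the OT literature is assumed.

2. We close the three gaps within the same argument. The redundant constraints $X_{ij}\le\min\{r_i,l_j\}$ make the dual smooth along each coordinate. A single variance estimate handles the other two gaps.

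3. We show that the theorem is false for the algorithm exactly as printed, so some modification is unavoidable.

Several ingredients come from earlier work. The dual recursion and its potential function go back to Nesterov (2012), and primal recovery by averaging goes back to Nesterov (2005). Li and Lin (2020, Remark 1) use slack in the step size to bound the expected norm of the residual, as we do; theirs is the closest rigorous analysis we know. Measuring progress by a quadratic penalty is the smoothed-gap idea of Tran-Dinh et al. (2018). Charging the rounding to a penalty appears in Jambulapati et al. (2019, Lemma 1). Luo et al. (2023) average one random primal iterate per epoch in a variance-reduced method.

Clipped exponentials are familiar from capacity-constrained transport (Benamou et al., 2015; Gamage, 2026). Here the capacities leave the feasible set unchanged and serve only to bound the curvature. Podlipnova et al. (2026) also address the unbounded curvature of the exponential dual, by means of gap-dependent curvature bounds and nonuniform sampling.

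**Organization.** Section 2 introduces the regularized problem and its clipped dual. Section 3 gives the algorithm, its analysis and the counterexample. Section 4 discusses the scope of the argument. Proofs not given in the main text are in Appendix A.

**Notation.** Throughout, $n\ge2$ and $\Delta^n$ is the probability simplex. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_i$ for a coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $t_+=\max\{t,0\}$. Logarithms are natural, and $0\log0=0$. A comparison, an evaluation of an elementary function, or a draw of a uniform index counts as one arithmetic operation. The symbol $\widetilde{\mathcal O}$ hides logarithmic factors and the scale of the costs.

## 2 Problem Setup

This section fixes the primal problem and establishes the three properties of the dual that the analysis needs.

### 2.1 Entropic Regularized OT

Let $C\in\mathbb R_+^{n\times n}$ and $r,l\in\Delta^n$, and write $c=\|C\|_\infty=\max_{i,j}C_{ij}$. Put $AX=(X\mathbf 1,X^\top\mathbf 1)\in\mathbb R^{2n}$ and $b=(r,l)$. A *transportation plan* is a matrix $X\ge0$ with $AX=b$. Let $X^*$ be a plan of least cost, and set $\mathrm{OPT}=\langle C,X^*\rangle$.

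Every plan, for instance $rl^\top$, has cost in $[0,c]$. We may therefore assume $0<\varepsilon\le c$. With the parameters of GHJ, define

$$
\eta=\frac{\varepsilon}{4\log n},\qquad L=\frac4\eta,\qquad
f(X)=\langle C,X\rangle+\eta\sum_{i,j}X_{ij}\log X_{ij}.
$$

The function $f$ is convex on nonnegative matrices. Since the entries of $X^*$ are at most $1$, we have $f(X^*)\le\mathrm{OPT}$.

### 2.2 Dual Entropic Regularized OT

Every plan lies in the box $\mathcal B=\{X:0\le X_{ij}\le\min\{r_i,l_j\}\}$. We keep this box when dualizing. For $\lambda=(\alpha,\beta)\in\mathbb R^{2n}$, let

$$
\varphi(\lambda)=\max_{X\in\mathcal B}\ \big\{\langle\lambda,AX-b\rangle-f(X)\big\}. \tag{1}
$$

The maximization separates over the entries, and its solution is

$$
X(\lambda)_{ij}=\min\Big\{e^{(\alpha_i+\beta_j-C_{ij})/\eta-1},\ r_i,\ l_j\Big\}. \tag{2}
$$

The vector $AX(\lambda)-b$ is a subgradient of $\varphi$ at $\lambda$ and is continuous in $\lambda$. Hence $\varphi$ is differentiable, with $\nabla\varphi(\lambda)=AX(\lambda)-b$.

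**Lemma 2.1.** *For all $\lambda,y\in\mathbb R^{2n}$ and every coordinate $i$:*

*(a) $\varphi(\lambda)\ge\langle\lambda,\nabla\varphi(y)\rangle-f(X(y))$, with equality when $\lambda=y$;*

*(b) $\varphi(\lambda)\ge-\mathrm{OPT}$;*

*(c) $\varphi\big(y-\frac1L\nabla_i\varphi(y)\,\mathbf e_i\big)\le\varphi(y)-\frac7{8L}|\nabla_i\varphi(y)|^2$.*

*Proof.* For (a) and (b), take $X=X(y)$ and $X=X^*$ in (1).

For (c), regard the entry (2) as a function of $\alpha_i$. Its slope is $X(\lambda)_{ij}/\eta\le l_j/\eta$ before it reaches the cap, and zero afterwards. Summing over $j$ shows that $\partial\varphi/\partial\alpha_i$ is $(1/\eta)$-Lipschitz in $\alpha_i$. The same holds for each $\beta_j$, using the caps $r_i$. Since $1/\eta=L/4$,

$$
\varphi(y+t\mathbf e_i)\le\varphi(y)+t\,\nabla_i\varphi(y)+\tfrac L8t^2 .
$$

Take $t=-\nabla_i\varphi(y)/L$. ∎

## 3 Accelerated Primal-Dual Coordinate Descent

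We first state the algorithm and compare it with the printed one. We then prove the complexity bound, and finally show why a correction is needed.

### 3.1 The APDRCD Algorithm

Let $a_0=0$ and $a_k=\frac12\big(1+\sqrt{1+4a_{k-1}^2}\big)$. These are the reciprocals of the parameters $\theta_k$ of GHJ, with iterations numbered from $1$. The definition gives $\frac12\le a_k-a_{k-1}\le1$ and

$$
a_k^2=a_{k-1}^2+a_k,\qquad \sum_{j=1}^k a_j=a_k^2,\qquad \frac k2\le a_k\le k. \tag{3}
$$

We use the rounding procedure of Altschuler et al. (2017). Given $X\ge0$, scale down each row whose sum exceeds $r_i$ so that its sum is $r_i$. Then do the same for the columns and $l$, and call the result $Y$. The deficits $p=r-Y\mathbf 1$ and $q=l-Y^\top\mathbf 1$ are nonnegative and have the same sum $d$. Thus

$$
\mathrm{Round}(X)=Y+pq^\top/d
$$

is a transportation plan, where the last term is omitted if $d=0$.

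> **Algorithm 1: Approximating OT by APDRCD**
>
> **Step 1.** Set $M=n^{3/2}c\sqrt{\log n}/\varepsilon$ and $K=n\lceil48M/n\rceil$. Split $\{1,\dots,K\}$ into consecutive blocks of length $n$. Form a set $T$ by drawing one index uniformly from each block.
>
> **Step 2.** Set $\lambda^1=z^1=0$. For $k=1,\dots,K$, draw $i_k$ uniformly from $\{1,\dots,2n\}$ and compute
> $$
> \begin{aligned}
> y^k&=\Big(1-\frac1{a_k}\Big)\lambda^k+\frac1{a_k}z^k,\\
> \lambda^{k+1}&=y^k-\frac1L\nabla_{i_k}\varphi(y^k)\,\mathbf e_{i_k},\\
> z^{k+1}&=z^k-\frac{a_k}{2nL}\nabla_{i_k}\varphi(y^k)\,\mathbf e_{i_k}.
> \end{aligned}
> $$
>
> **Step 3.** Set $W=n\sum_{k\in T}a_k$ and $\tilde X=\frac nW\sum_{k\in T}a_kX(y^k)$.
>
> **Output** $\hat X=\mathrm{Round}(\tilde X)$.

All draws are independent. In particular, the dual iterates are independent of $T$.

Step 2 is the recursion of GHJ. Algorithm 1 differs from their Algorithms 1 and 2 in three ways.

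- The exponential in (2) is clipped.
- The average runs over $T$ instead of over all iterations.
- A fixed iteration count replaces the residual test. Their analysis also works with a deterministic count.

We also omit their perturbation of the marginals, which is harmless but unnecessary (Remark A.1).

### 3.2 Complexity Analysis of APDRCD

Write

$$
X^k=X(y^k),\qquad g^k=AX^k-b,\qquad \hat g^k=2n\,g^k_{i_k}\mathbf e_{i_k},\qquad \gamma=\frac1{4n^2L}.
$$

Let $\mathbb E_k$ denote expectation given $i_1,\dots,i_{k-1}$. Then

$$
z^{k+1}=z^k-\gamma a_k\hat g^k,\qquad \mathbb E_k\hat g^k=g^k,\qquad \mathbb E_k\|\hat g^k\|^2=2n\|g^k\|^2. \tag{4}
$$

Sums over $k$ run from $1$ to $K$ unless indicated otherwise. The first lemma is the usual potential estimate for an accelerated method, centered at the origin and with the unused descent retained.

**Lemma 3.1.** *Let $\hat G=\sum_ka_k\hat g^k$ and $V=n\sum_ka_k^2\,\mathbb E\|g^k\|^2$. Then*

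$$
\mathbb E\sum_ka_k\big(f(X^k)-\mathrm{OPT}\big)+\frac\gamma2\,\mathbb E\|\hat G\|^2+\frac{3\gamma}4V\le0 .
$$

*Proof.* We have the three relations

$$
\begin{aligned}
a_k^2\,\mathbb E_k\varphi(\lambda^{k+1})&\le a_k^2\varphi(y^k)-\tfrac74\gamma n\,a_k^2\|g^k\|^2,\\
a_k^2\varphi(y^k)&\le a_{k-1}^2\varphi(\lambda^k)+a_k\langle z^k,g^k\rangle-a_kf(X^k),\\
\tfrac1{2\gamma}\mathbb E_k\|z^{k+1}\|^2&=\tfrac1{2\gamma}\|z^k\|^2-a_k\langle z^k,g^k\rangle+\gamma n\,a_k^2\|g^k\|^2 .
\end{aligned}
$$

The first is Lemma 2.1(c) averaged over the $2n$ coordinates. For the second, multiply $\varphi(y^k)=\langle y^k,g^k\rangle-f(X^k)$ by $a_k^2=a_{k-1}^2+a_k$, substitute $a_k^2y^k=a_{k-1}^2\lambda^k+a_kz^k$, and apply Lemma 2.1(a) at $\lambda^k$. The third follows from (4).

Add the three relations, take expectations and sum over $k$. Since $a_0=0$, $z^1=0$ and $z^{K+1}=-\gamma\hat G$, this gives

$$
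a_K^2\,\mathbb E\varphi(\lambda^{K+1})+\mathbb E\sum_ka_kf(X^k)+\frac\gamma2\,\mathbb E\|\hat G\|^2+\frac{3\gamma}4V\le0 .
$$

By Lemma 2.1(b) and (3), the first term is at least $-\sum_ka_k\,\mathrm{OPT}$. ∎

Both $\hat G$ and $W(A\tilde X-b)$ are sampled versions of $\sum_ka_kg^k$, and $V$ controls both sampling errors. Lemma 3.1 therefore becomes a statement about $\tilde X$.

**Lemma 3.2.** *The average computed by Algorithm 1 satisfies*

$$
\mathbb E\Big[W\big(f(\tilde X)-\mathrm{OPT}\big)+\frac\gamma6W^2\|A\tilde X-b\|^2\Big]\le0 .
$$

The proof is in Appendix A.1. The next lemma bounds the price of removing the entropy and rounding. It is a variant of the estimates of Altschuler et al. (2017), and is proved in Appendix A.2.

**Lemma 3.3.** *For every $X\in\mathbb R_+^{n\times n}$,*

$$
\langle C,\mathrm{Round}(X)\rangle\le f(X)+\frac\varepsilon2+c\,\|AX-b\|_1 .
$$

This price is linear in the residual, while the penalty in Lemma 3.2 is quadratic. Completing the square yields the main theorem; see Appendix A.3.

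**Theorem 3.4.** *Let $C\in\mathbb R_+^{n\times n}$, $r,l\in\Delta^n$ and $0<\varepsilon\le\|C\|_\infty$. Algorithm 1 returns $\hat X\ge0$ with $\hat X\mathbf 1=r$, $\hat X^\top\mathbf 1=l$ and*

$$
\mathbb E\langle C,\hat X\rangle-\langle C,X^*\rangle\le\varepsilon .
$$

*On every run, the number of arithmetic operations is*

$$
\mathcal O\bigg(\frac{n^{5/2}\,\|C\|_\infty\sqrt{\log n}}{\varepsilon}\bigg).
$$

This is the bound that GHJ derive in their Appendix A.3. Their theorem statement places $\|C\|_\infty$ under the square root, which must be a misprint: replacing $(C,\varepsilon)$ by $(tC,t\varepsilon)$ leaves the problem unchanged but sends that expression to zero as $t\to\infty$. When $\|C\|_\infty\le1$, the bound above implies the printed one.

### 3.3 The Algorithm as Printed

The printed algorithm uses (2) without the caps $r_i$ and $l_j$. It forms $x^k=a_k^{-2}\sum_{j\le k}a_jX(y^j)$ at every iteration and stops once $\|Ax^k-b\|_1\le\varepsilon/(16c)$, where $b$ holds the perturbed marginals.

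**Proposition 3.5.** *Let $n\ge6$ be even, let $C$ be the identity matrix, and take $r=l=\mathbf 1/n$ and $\varepsilon=1/2$. Whichever coordinates are drawn, the printed algorithm does not stop at any iteration $k\le n^2/20$.*

The proof is in Appendix A.4. Even at a charge of only $n$ operations per iteration, this instance takes $\Omega(n^3)$ operations. The claimed bound is $\mathcal O(n^{5/2}\sqrt{\log n})$.

## 4 Discussion

The proof is short because the rounding step already tells us what a violated marginal costs: at most $\|C\|_\infty$ per unit of $\ell_1$ residual. This constant takes over the role usually played by the size of an optimal multiplier. Optimality and feasibility can then be estimated together, and zero marginals need no special treatment.

The argument relies on the unbiasedness in (4), so it does not cover the greedy variant of GHJ, for which they state no complexity theorem. Proposition 3.5 shows that the printed algorithm needs some repair, but not that ours is the only one. We do not know whether the unclipped recursion attains the same bound with another starting point or stopping rule.

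## Appendix A: Remaining Proofs

### A.1 Proof of Lemma 3.2

Let

$$
G=\sum_ka_kg^k,\qquad S=n\sum_{k\in T}a_kg^k=W(A\tilde X-b).
$$

By (4), $\hat G-G$ is a sum of martingale differences, and $\mathbb E\|\hat G-G\|^2\le2V$.

Now condition on $i_1,\dots,i_K$, which fixes $G$ and $\hat G$. Then $S$ is a sum of independent terms, one per block. Its mean is $G$. Its variance is at most the sum of the second moments of those terms, which equals $n\sum_ka_k^2\|g^k\|^2$. Hence

$$
\mathbb E\|S-\hat G\|^2=\mathbb E\|S-G\|^2+\mathbb E\|G-\hat G\|^2\le3V .
$$

Since $\|S\|^2\le3\|\hat G\|^2+\frac32\|S-\hat G\|^2$, it follows that

$$
\frac\gamma6\,\mathbb E\|S\|^2\le\frac\gamma2\,\mathbb E\|\hat G\|^2+\frac{3\gamma}4V. \tag{5}
$$

Each $k$ belongs to $T$ with probability $1/n$, independently of $X^k$. By convexity of $f$,

$$
\mathbb E\big[W(f(\tilde X)-\mathrm{OPT})\big]
\le\mathbb E\Big[n\sum_{k\in T}a_k\big(f(X^k)-\mathrm{OPT}\big)\Big]
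=\mathbb E\sum_ka_k\big(f(X^k)-\mathrm{OPT}\big). \tag{6}
$$

Add (5) and (6), and apply Lemma 3.1. ∎

### A.2 Proof of Lemma 3.3

Let $\delta=\|AX-b\|_1$ and $m=\sum_{i,j}X_{ij}$. The row residuals and the column residuals each sum to $m-1$, so $|m-1|\le\delta/2$.

After the rows are scaled, the total mass is $1-\sum_i(r_i-(X\mathbf 1)_i)_+$. Scaling the columns removes at most $\sum_j((X^\top\mathbf 1)_j-l_j)_+$ more. Using $t_+=(|t|+t)/2$, we find that the missing mass $d$ satisfies

$$
d\le\frac{\|X\mathbf 1-r\|_1+1-m}2+\frac{\|X^\top\mathbf 1-l\|_1+m-1}2=\frac\delta2 .
$$

Since $Y\le X$, $C\ge0$ and the added matrix has mass $d$,

$$
\langle C,\mathrm{Round}(X)\rangle\le\langle C,X\rangle+c\delta/2 .
$$

The tangent to $t\log t$ at $t=n^{-2}$ gives $t\log t\ge(1-2\log n)t-n^{-2}$. Summing over the entries, and using $2\log n>1$, we get

$$
-\sum_{i,j}X_{ij}\log X_{ij}\le2\log n+(2\log n-1)(m-1)\le(2+\delta)\log n .
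$$

Thus $\langle C,X\rangle\le f(X)+\varepsilon/2+\varepsilon\delta/4$. The lemma follows because $\varepsilon\le c$. ∎

### A.3 Proof of Theorem 3.4

Since $\varepsilon\le c$ and $n\log n\ge1$, we have $M\ge n$. Hence $K\le49M$ and, by (3), $a_K\ge24M\ge24n$.

*Accuracy.* The output is a plan, so $D=\langle C,\hat X\rangle-\mathrm{OPT}$ is nonnegative. With $S=W(A\tilde X-b)$, Lemma 3.3 gives

$$
WD\le W\big(f(\tilde X)-\mathrm{OPT}\big)+\frac\varepsilon2W+c\|S\|_1 . \tag{7}
$$

Moreover, $1/\gamma=64n^2\log n/\varepsilon$, so

$$
c\|S\|_1\le c\sqrt{2n}\,\|S\|\le\frac\gamma6\|S\|^2+\frac{3nc^2}\gamma,
\qquad
\frac{3nc^2}\gamma=192M^2\varepsilon\le\frac\varepsilon3a_K^2 .
$$

Take expectations in (7). Lemma 3.2 and $\mathbb EW=a_K^2$ yield

$$
\mathbb E[WD]\le\Big(\frac12+\frac13\Big)\varepsilon a_K^2 .
$$

The weights $a_k$ increase, and the index drawn from a block exceeds every index of the preceding block. Therefore, on every run,

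$$
W\ge\sum_{k\le K-n}a_k\ge a_K^2-na_K\ge\tfrac{23}{24}a_K^2 .
$$

As $D\ge0$, we conclude that $\mathbb ED\le\frac{24}{23}\cdot\frac56\,\varepsilon<\varepsilon$.

*Operations.* A partial derivative of $\varphi$ involves one row or one column of (2), so each iteration of Step 2 costs $\mathcal O(n)$. Step 3 forms $K/n$ matrices at cost $\mathcal O(n^2)$ each, and rounding costs $\mathcal O(n^2)$. The total is $\mathcal O(nK)=\mathcal O(nM)$. ∎

**Remark A.1.** The proof also accommodates three features of the scheme of GHJ. None is needed for the theorem.

1. *Full averaging.* If Step 3 averages all iterates, then $S=G$ and $W=a_K^2$, and the same accuracy bound follows. Sampling $T$ serves only to reduce the work.

2. *Perturbed marginals.* Let $\tau=\varepsilon/(64c)$. Run Steps 1–3 with marginals $(1-\tau)b+\tau\mathbf 1/n$, then round to $b$. The plan $(1-\tau)X^*+\tau\mathbf 1\mathbf 1^\top/n^2$ shows that the optimal cost rises by at most $\tau c$. The marginals move by at most $4\tau$ in $\ell_1$. So $\varepsilon/2$ in (7) becomes $\varepsilon/2+5\varepsilon/64$, and the conclusion stands because $\frac{24}{23}\big(\frac56+\frac5{64}\big)<1$.

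3. *Expected residual.* Run $17K$ iterations and add $16c\|S\|_1$ to both sides of (7). The same calculation gives $\mathbb E\big[D+16c\|A\tilde X-b\|_1\big]\le\varepsilon$. Thus their residual tolerance $\varepsilon/(16c)$ is also met in expectation.

### A.4 Proof of Proposition 3.5

The perturbation leaves uniform marginals unchanged. A coordinate of $y^k$ is zero until that coordinate has been drawn.

For $k\le n/2$, at least $n/2+1$ row coordinates and $n/2+1$ column coordinates of $y^k$ are therefore zero. At least $n^2/4$ off-diagonal entries of the unclipped matrix $X(y^k)$ then equal $1/e$, so its total mass is at least $n^2/(4e)$.

All later matrices are nonnegative. By (3), the mass of $x^k$ is thus at least

$$
\frac{n^2}{4e}\min\Big\{1,\frac{a_{n/2}^2}{a_k^2}\Big\}\ \ge\ \min\Big\{\frac{n^2}{4e},\ \frac{n^4}{64e\,k^2}\Big\}.
$$

For $n\ge6$ and $k\le n^2/20$, this exceeds $2$. Hence $\|Ax^k-b\|_1>2$, whereas stopping requires a residual of at most $1/32$. ∎
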